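\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbS}{\mathbb{S}}
\newcommand{\Av}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\hH}{\hat{H}}
\newcommand{\hP}{\hat{P}}
\newcommand{\ph}{\boldsymbol{\varphi}}
\newcommand{\tauB}{\tau_{\mathrm{B}}}
\newcommand{\tb}{\tilde{\beta}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ip}[1]{\langle#1\rangle}
\newcommand{\gb}[1]{\langle\!\langle#1\rangle\!\rangle}
\newcommand{\Lt}[1]{\Bigl\|\,#1\,\Bigr\|_{L^2}}
\newcommand{\pf}[1]{\par\bigskip\noindent{\em #1:}\ }
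\newcommand{\qedm}{\hfill\mbox{$\blacksquare$}\par\medskip}

\begin{document}

\noindent
{\bf\large The total deviation from equilibrium in a macroscopic quantum system for a typical nonequilibrium subspace}
\par\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Let $\hP$ be the projection onto a random $d$-dimensional ``nonequilibrium subspace'' of a $D$-dimensional energy shell whose density of states is at most $D/(k_{\rm B}T)$.
Goldstein, Hara, and Tasaki showed that, for $d\ll D$ and any initial state, the average of $\|\hP\ph(t)\|^2$ over $[0,\tau]$ is at most about $\tauB/\tau$, where $\tauB=h/(k_{\rm B}T)$.
Their theorem requires $\tau/\tauB$ to stay below both $(D/d)^{1/4}$ and $D^{1/5}$.

For fixed $\varepsilon>0$, large $D$, and arbitrary $d$, we prove that with high probability all initial states satisfy
$\int_0^{\tau}dt\,(\|\hP\ph(t)\|-\sqrt{d/D})^2\le(1+\varepsilon)\tauB$.
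The range of $\tau$ is limited only by the energy resolution of the density bound.
If that bound holds down to a suitable power of $\log D$ levels, the range reaches the Heisenberg time $D\tauB$ up to a logarithmic power.

There is a converse for $\tau$ well inside this range, provided that $d/D\to0$ and that the density bound is attained on an energy window much wider than $h/\tau$.
Every curve of fixed shape that the inequality allows is then asymptotically realized by some initial state.
In particular the worst time average is asymptotic to $(\sqrt{d/D}+\sqrt{\tauB/\tau})^2$.
\end{abstract}

\tableofcontents

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
\label{s:intro}

Von Neumann \cite{vN,GLMTZ} proved that, when the subspaces describing the macrostates of an isolated quantum system are in random position relative to the Hamiltonian, every initial state looks thermal at most times in the long run.
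His theorem gives no time scale.
A time scale was found by Goldstein, Hara, and Tasaki \cite{GHT,GHT2}.
Let $\hP$ be the projection onto a Haar-random subspace of dimension $d$ in an energy shell of dimension $D$, and suppose that the density of states is at most $D/(k_{\rm B}T)$.
Theorem~2.1 of \cite{GHT} states that, with probability at least $1-d/D$, all initial states obey
\begin{equation}
\frac1\tau\int_0^\tau dt\,\|\hP\ph(t)\|^2\lesssim\frac{\tauB}{\tau}
\qquad\text{for}\quad
\frac{\tau}{\tauB}\le\min\Bigl\{D^{\kappa/5},\Bigl(\frac Dd\Bigr)^{1/4}\Bigr\},
\label{GHT}
\end{equation}
provided that $d/D$ is at most a small multiple of $(\log D)^{-4}$.
Here $\tauB=h/(k_{\rm B}T)$ is the Boltzmann time, $\kappa<1$ describes the resolution of the density of states, and $\lesssim$ hides a factor close to one.

This leaves several questions open.
The bound \eqref{GHT} stops when its right-hand side is still far above the equilibrium value $d/D$.
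It gives no lower bound on the weight $\|\hP\ph(t)\|^2$.
It also does not tell which curves $t\mapsto\|\hP\ph(t)\|^2$ can be produced by a careful choice of the initial state.

Our main result, Theorem~\ref{t:main}, is that for large $D$ and every $d$, with high probability, all initial states satisfy
\begin{equation}
\int_0^{\tau_*}dt\,\biggl(\|\hP\ph(t)\|-\sqrt{\frac dD}\,\biggr)^2\le(1+\varepsilon)\,\tauB .
\label{intro}
\end{equation}
The time $\tau_*$ does not depend on $d$.
For fixed $\varepsilon$ it is of the order of $h$ divided by the energy resolution at which the density bound holds, and we allow resolutions as fine as a power of $\log D$ level spacings.
In the range of \eqref{GHT}, the triangle inequality turns \eqref{intro} into \eqref{GHT}.

Theorem~\ref{t:conv} shows that \eqref{intro} is the only constraint on curves of fixed shape.
It assumes that $d/D\to0$, that $\tau\ll\tau_*$, and that the density bound is attained on a window much wider than $h/\tau$.
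Under these assumptions the largest possible time average over $[0,\tau]$ is asymptotic to $(\sqrt{d/D}+\sqrt{\tauB/\tau})^2$.
So the law $\tauB/\tau$ holds precisely for $\tau/\tauB\ll D/d$, and it then crosses over to a $\tau^{-1/2}$ approach to $d/D$.

\bigskip
On the mathematical side, the left-hand side of \eqref{GHT} is the quadratic form of a single random matrix.
It can be studied through moments, as in \cite{GHT}, and the sharp matrix concentration inequalities of \cite{BBvH} apply to its Gaussian analogue for each fixed $\tau$.
The integral in \eqref{intro} is not a quadratic form, and we argue differently.
We round the energies so that the motion becomes periodic, and pass to a Gaussian matrix by convexity.
We then replace each group of $m$ equal energies by a single level, at a cost close to $\sqrt m$.
By Parseval's identity this cost is paid only once, however many groups there are.
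What remains is of logarithmic size.

For real matrices, the replacement of one group is a form of Gordon's inequality \cite{Gordon}.
It is close to the Wasserstein bound of Montanari and Zhou \cite{MZ}, and a version of Gordon's inequality for independent real blocks appears in \cite{ABGVH}.
For complex matrices an antisymmetric term spoils the usual proof.
The same obstruction arises for matrix-valued variables, for which an asymptotic Gordon inequality was obtained recently \cite{MatrixGordon}.
We use the complex inequality only as a tool, and include a proof of the quantitative form we need in Appendix~\ref{a:gordon}.

\bigskip
Fast relaxation for random observables or Hamiltonians has also been studied by Malabarba et al.\ \cite{Mal}, by Reimann \cite{Reimann}, and by Igelspacher and Tumulka \cite{IT}.
The last two works compute the relaxation curve.
Finite-time results for deterministic systems include \cite{SF,TTV,Vikram}.
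In these results the initial state is fixed in advance, or is typical in some ensemble, or is spread over many levels.
Here, as in \cite{GHT}, it may be chosen with full knowledge of the Hamiltonian and the subspace.
We are not aware of an earlier bound of the form \eqref{intro}, or of an earlier determination of the possible curves in this setting.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Main results and their implications}

\subsection{Setting and some background}

We use the setting of \cite{GHT}.
The energy shell $\calH$ is a complex Hilbert space of dimension $D\ge2$, with inner product antilinear in the first argument.
The Hamiltonian $\hH$ on $\calH$ has eigenvalues $E_1,\ldots,E_D$, which may be degenerate.
A state is a unit vector, and it evolves as $\ph(t)=e^{-i\hH t/\hbar}\ph(0)$.

The nonequilibrium subspace is modeled by the image of a fixed $d$-dimensional subspace under a Haar-distributed unitary, where $1\le d\le D$.
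We write $\hP$ for the orthogonal projection onto it, and set
\begin{equation}
p:=d/D .
\end{equation}
Thus $\|\hP\ph(t)\|^2$ is the probability of finding the system out of equilibrium at time $t$, and $p$ is its microcanonical value.
In a macroscopic system both $D$ and $1/p$ are expected to be exponentially large in the volume.

The letter $C$ denotes an absolute constant which may change from line to line.

\subsection{Assumptions and main results}

Let $\calN(I)$ be the number of $\alpha$ with $E_\alpha\in I$.
We assume that there are constants $\tb>0$ and $\omega>0$ such that
\begin{equation}
\calN(I)\le D\,(\tb\,|I|+\omega)\qquad\text{for every bounded interval $I$}.
\label{dos}
\end{equation}
In words, the density of states is at most $\tb D$ when viewed at the resolution $\omega/\tb$.
As in \cite{GHT}, one interprets $\tb$ as $(k_{\rm B}T)^{-1}$ and defines $\tauB:=h\tb$, where $h=2\pi\hbar$.
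The hypotheses of \cite{GHT} imply \eqref{dos} with $\omega=2D^{-\kappa/2}$, and with $\omega=2D^{-\kappa}$ for the density of states constructed there.
See Appendix~\ref{a:dos}.
Note that $\omega$ may always be increased.

\begin{theorem}
\label{t:main}
There are absolute constants $C_0,c_0>0$ with the following property.
Let $0<\varepsilon\le1$, assume \eqref{dos} with
\begin{equation}
\omega D\ge(C_0\,\varepsilon^{-1}\log D)^{34},
\label{omega}
\end{equation}
and set $\tau_*:=c_0\,\varepsilon^3\tauB/\omega$.
Let $1\le d\le D$.
With probability at least $1-e^{-\varepsilon\omega D/40}$, the inequality
\begin{equation}
\int_0^\tau dt\,\bigl(\|\hP\ph(t)\|-\sqrt p\,\bigr)^2\le(1+\varepsilon)\,\tauB\Bigl\lceil\frac{\tau}{\tau_*}\Bigr\rceil
\label{main}
\end{equation}
holds simultaneously for all initial states $\ph(0)\in\calH$ and all $\tau>0$.
\end{theorem}

For $\tau\le\tau_*$ the theorem says that every trajectory has the form
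\[
\|\hP\ph(t)\|=\sqrt p+\sqrt{\tauB/\tau}\;u(t/\tau)
\qquad\text{with}\quad\int_0^1ds\,u(s)^2\le1+\varepsilon .
\]
For the converse we consider a sequence of systems and of times $\tau$.
All parameters may vary along the sequence.

\begin{theorem}
\label{t:conv}
Suppose that \eqref{dos} holds and that
\begin{equation}
D\to\infty,\qquad\frac dD\to0,\qquad\frac{\omega D}{(\log D)^{34}}\to\infty,\qquad\frac{\omega\tau}{\tauB}\to0 .
\label{seq}
\end{equation}
Suppose also that there are bounded intervals $I_0$ with $|I_0|\,\tau/h\to\infty$, and numbers $\zeta\to0$, such that
\begin{equation}
\calN(I)\ge D\,\bigl((1-\zeta)\,\tb\,|I|-\omega\bigr)\qquad\text{for every interval $I\subset I_0$}.
\label{doslow}
\end{equation}
Fix a real function $u\in L^2[0,1]$ with $\int_0^1ds\,u(s)^2\le1$.
Then, in probability,
\begin{equation}
\min_{\ph(0)}\ \frac1{\tauB}\int_0^\tau dt\,
\Bigl(\|\hP\ph(t)\|-\bigl|\sqrt p+\sqrt{\tauB/\tau}\;u(t/\tau)\bigr|\Bigr)^2\longrightarrow0 .
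\label{conv}
\end{equation}
\end{theorem}

\begin{corollary}
\label{c:av}
Under the assumptions of Theorem~\ref{t:conv}, the maximum over $\ph(0)$ of the left-hand side of \eqref{main} is $(1+o(1))\tauB$.
The maximum $\lambda_{\max}$ and the minimum $\lambda_{\min}$ of $\tau^{-1}\int_0^\tau dt\,\|\hP\ph(t)\|^2$ over $\ph(0)$ satisfy, with $q:=\tauB/\tau$,
\begin{equation}
\sqrt{\lambda_{\max}}=\sqrt p+\sqrt q+o(\sqrt q),\qquad
\sqrt{\lambda_{\min}}=(\sqrt p-\sqrt q)_++o(\sqrt q).
\label{edges}
\end{equation}
The error terms are meant in probability.
\end{corollary}

\pf{Remarks}
1.\ Fix $\varepsilon$ and $\kappa$, and let $D$ be large.
In the range \eqref{GHT} we have $\tau\le\tau_*$ and $p\le p^{3/4}\tauB/\tau$, with $p\to0$.
Hence \eqref{main} implies the theorem of \cite{GHT}, as one sees from \eqref{avg} below.
The failure probability is now exponentially small in a power of $D$.
Our threshold for ``large $D$'' is higher than that of \cite{GHT}, and we have not optimized the exponent 34.

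\smallskip\noindent
2.\ The order $\tauB/\omega$ of $\tau_*$ and the linear growth in \eqref{main} cannot be improved.
Take $k=1/\omega$ energies with spacing $\omega/\tb$, each of multiplicity $D/k\gg(\log D)^{34}$, and let $k\to\infty$ and $p\to0$.
Then \eqref{dos} holds, and \eqref{doslow} holds on the convex hull of the spectrum.
The motion has period $\tauB/\omega$.
Corollary~\ref{c:av} with $\tau=\sqrt k\,\tauB$ gives a state which contributes at least $(1-o(1))\tauB$ in every period.

\smallskip\noindent
3.\ If \eqref{dos} holds with equality in \eqref{omega}, then $\tau_*$ is of order $D\tauB/(\log D)^{34}$.
One cannot go beyond the Heisenberg time $D\tauB$ for any spectrum when $d\le D/2$.
Indeed, for a fixed energy eigenstate, $\|\hP\ph(t)\|^2$ is constant in time and has the Beta$(d,D-d)$ distribution, so the integrand in \eqref{main} is typically of order $1/D$.

\smallskip\noindent
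4.\ Near the upper edge $U$ of a macroscopic energy shell, the density of states is close to $\tb D\,e^{\tb(E-U)}$.
So \eqref{doslow} is the natural assumption when $\tau\gg\tauB$, with $I_0=[U-w,U]$ and $h/\tau\ll w\ll k_{\rm B}T$.

\subsection{Physical implications of the theorems}

Assume first the hypotheses of Theorem~\ref{t:main} and the event on which \eqref{main} holds.
By the triangle inequality in $L^2[0,\tau]$,
\begin{equation}
\biggl|\Bigl(\frac1\tau\int_0^\tau dt\,\|\hP\ph(t)\|^2\Bigr)^{1/2}-\sqrt p\,\biggr|
\le\sqrt{(1+\varepsilon)\Bigl(\frac{\tauB}{\tau}+\frac{\tauB}{\tau_*}\Bigr)}
\label{avg}
\end{equation}
for every $\tau>0$.
This is a two-sided version of \eqref{GHT} with no restriction on $d$ or $\tau$.

The bound \eqref{main} also controls the total time spent away from equilibrium.
For any $\Delta>0$ and any initial state,
\begin{equation}
\Bigl|\Bigl\{t\in[0,\tau_*]\ :\ \bigl|\|\hP\ph(t)\|-\sqrt p\,\bigr|\ge\Delta\Bigr\}\Bigr|
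\le(1+\varepsilon)\frac{\tauB}{\Delta^2}.
\label{bad}
\end{equation}
For instance, if $p$ and $\varepsilon$ are small, the times at which $\|\hP\ph(t)\|^2\ge1/2$ add up to at most about $2\tauB$.
This includes all revivals before $\tau_*$, a time that is exponentially large in the volume under the hypotheses of \cite{GHT}.
Markov's inequality applied to the time average cannot give this once $\tau\gg\tauB/p$, because the equilibrium value alone contributes $p\tau$ to the integral.

Taking $\Delta=\delta\sqrt p/3$ with $0<\delta\le1$, we see that $\|\hP\ph(t)\|^2$ equals $p$ up to a relative error $\delta$, except on a subset of $[0,\tau_*]$ of length at most $18\,\tauB/(\delta^2p)$.
When this length is small compared with $\tau_*$, we obtain a finite-time form of von Neumann's normal typicality \cite{vN,GLMTZ}.
It needs no assumption on resonances between energy gaps.

Since $d$ is arbitrary, we can also treat an observable $\hat O$ with fixed eigenvalues $o_1\ge\cdots\ge o_D$ and a Haar-random eigenbasis.
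Write $\hat O=o_D+\sum_{d<D}(o_d-o_{d+1})\hP^{(d)}$, where $\hP^{(d)}$ projects onto the first $d$ eigenvectors, and use $|a^2-b^2|\le2|a-b|$ on $[0,1]$.
With probability at least $1-De^{-\varepsilon\omega D/40}$, all initial states then satisfy
\begin{equation}
\int_0^{\tau_*}dt\,\Bigl(\ip{\ph(t),\hat O\ph(t)}-\frac{\operatorname{Tr}\hat O}{D}\Bigr)^2\le4(1+\varepsilon)(o_1-o_D)^2\,\tauB .
\end{equation}

Under the assumptions of Theorem~\ref{t:conv}, the formula \eqref{edges} shows that $\lambda_{\max}\tau/\tauB\to1$ if and only if $p\tau/\tauB\to0$.
In the opposite regime $p\tau/\tauB\to\infty$, the extreme time averages are $p\pm(2+o(1))\sqrt{p\,\tauB/\tau}$.

These results reinforce the conclusion of \cite{GHT} that a random subspace does not model realistic relaxation.
A suitable initial state can give the deviation from equilibrium any prescribed shape, but a deviation that lasts for a time $\tau\le\tau_*$ has amplitude at most about $\sqrt{\tauB/\tau}$.

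%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminary considerations and the proofs of Theorems~\ref{t:main} and \ref{t:conv}}
\label{s:pre}

In this section we reduce both theorems to two propositions about periodic motion.

Identify $\calH$ with $\bbC^D$, and let $K$ be a hermitian matrix with integer eigenvalues.
We write $\|\cdot\|_{L^2}$ for the $L^2$ norm of a scalar or vector function of $\theta\in[0,2\pi]$ with respect to $d\theta/(2\pi)$.
For a positive semi-definite matrix $A$, define
\begin{equation}
\Xi(A):=\max_{\|x\|=1}\Lt{\ip{e^{-iK\theta}x,A\,e^{-iK\theta}x}^{1/2}-\sqrt d}.
\label{Xi}
\end{equation}

\begin{proposition}
\label{p:up}
Suppose that every eigenvalue of $K$ has multiplicity at most $m$.
Then for all $1\le d\le D$ and $r\ge0$,
\begin{equation}
\prob\Bigl[\Xi(D\hP)\ge\sqrt m+C\bigl\{m^{8/17}\log D+(\log D)^{3/2}\bigr\}+r\Bigr]\le e^{-r^2}.
\end{equation}
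\end{proposition}

\begin{proposition}
\label{p:low}
Consider a sequence of $D,d,K$ and integers $m$, with $d/D\to0$ and $m\to\infty$.
Suppose that, for each fixed $N$, the integers $1,\ldots,N$ are eventually all eigenvalues of $K$ of multiplicity at least $m$.
Fix a complex function $W(\theta)$ with $\|W\|_{L^2}=1$.
Then, in probability,
\begin{equation}
\frac1{\sqrt m}\min_{\|x\|=1}\Lt{\sqrt D\,\|\hP e^{-iK\theta}x\|-\bigl|\sqrt d+\sqrt m\,W(\theta)\bigr|}\longrightarrow0 .
\label{low}
\end{equation}
\end{proposition}

These are proved in sections~\ref{s:up} and \ref{s:low}.
To apply them we choose a period $\tau_0$ and an origin $E_0$, and round the energies by setting
\begin{equation}
K:=\Bigl\lfloor\frac{(\hH-E_0)\,\tau_0}{h}\Bigr\rfloor,\qquad\hH':=E_0+\frac h{\tau_0}K .
\label{round}
\end{equation}
Then $\hH'$ commutes with $\hH$, and $\|\hH-\hH'\|\le h/\tau_0$.
By \eqref{dos}, the multiplicities of $K$ are at most $D(\tauB/\tau_0+\omega)$.
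Let $\ph'(t):=e^{-i\hH't/\hbar}\ph(0)$.
Up to a phase it equals $e^{-iK\theta}\ph(0)$ with $\theta=2\pi t/\tau_0$, and so
\begin{equation}
\max_{\ph(0)}\int_0^{\tau_0}dt\,\bigl(\|\hP\ph'(t)\|-\sqrt p\,\bigr)^2=\frac{\tau_0}{D}\,\Xi(D\hP)^2 .
\label{period}
\end{equation}

The obvious bound on $\|\ph(t)-\ph'(t)\|$ is far larger than the deviations we want to measure.
The next lemma shows that rounding causes only a small {\em relative} error.

\begin{lemma}
\label{l:round}
Let $\hH$ and $\hH'$ commute, and let $\|\hH-\hH'\|\,\tau/\hbar\le\delta$ with $0<\delta\le1/8$.
Suppose that $\int_0^\tau dt\,(\|\hP\ph'(t)\|-\sqrt p)^2\le B$ for all initial states.
Then, for all initial states,
\begin{equation}
\int_0^\tau dt\,\bigl(\|\hP\ph(t)\|-\|\hP\ph'(t)\|\bigr)^2\le216\,\delta B .
\end{equation}
\end{lemma}

\pf{Proof}
Put $f=\|\hP\ph(t)\|^2$, $g=\|\hP\ph'(t)\|^2$, $\hat V=(\hH-\hH')/\hbar$, and $\hat Q(t)=e^{i\hH't/\hbar}(\hP-p)e^{-i\hH't/\hbar}$.
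Expanding $e^{-i\hat Vt}$ gives
\[
f-g=\sum_{(k,l)\ne(0,0)}\frac{(it)^k(-it)^l}{k!\,l!}\,\ip{\hat V^k\ph(0),\hat Q(t)\hat V^l\ph(0)} .
\]
For unit vectors $x$ and $y$, polarization writes $\ip{x,\hat Qy}$ as a combination of at most four expectation values of $\hat Q$ in unit vectors.
The moduli of the coefficients sum to $\frac14\sum_{j=0}^3\|x+i^jy\|^2=2$.
Hence there are unit vectors $x_j$ and weights $w_j\ge0$, independent of $t$, such that on $[0,\tau]$
\[
|f-g|\le\sum_jw_j\,|g_j-p|,\qquad\sum_jw_j\le2(e^{2\delta}-1)\le6\delta=:\gamma<1,
\]
where $g_j=\|\hP e^{-i\hH't/\hbar}x_j\|^2$.

The function $\Lambda(z)=z^2/(p+z)$ is increasing and convex for $z\ge0$, and $\Lambda(0)=0$.
Since $(\sqrt{g_j}+\sqrt p)^2\le4(p+|g_j-p|)$, we have $\Lambda(|g_j-p|)\le4(\sqrt{g_j}-\sqrt p)^2$.
Therefore $z:=|f-g|/\gamma$ satisfies $\int_0^\tau dt\,\Lambda(z)\le4B$.

We now use $(\sqrt f-\sqrt g)^2\le\min\{\gamma z,\gamma^2z^2/g\}$.
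If $z\ge p$, then $\gamma z\le2\gamma\Lambda(z)$.
If $z<p$ and $g\ge p/4$, then $\gamma^2z^2/g\le8\gamma\Lambda(z)$.
If $z<p$ and $g<p/4$, then $\gamma z\le4\gamma(\sqrt g-\sqrt p)^2$.
In all cases
\[
(\sqrt f-\sqrt g)^2\le8\gamma\Lambda(z)+4\gamma(\sqrt g-\sqrt p)^2 ,
\]
and the integral of the right-hand side is at most $36\gamma B$.
\qedm

\pf{Proof of Theorem~\ref{t:main}, assuming Proposition~\ref{p:up}}
Use \eqref{round} with $E_0=0$ and $\tau_0=\varepsilon\tauB/(10\omega)$.
The multiplicities are at most
\[
m:=(1+\varepsilon/10)\,D\tauB/\tau_0\ge10\,\omega D/\varepsilon .
\]
If $C_0$ is large enough, \eqref{omega} makes the term $C\{\cdots\}$ in Proposition~\ref{p:up} at most $\varepsilon\sqrt m/20$.
Take $r=\varepsilon\sqrt m/20$, so that $r^2\ge\varepsilon\omega D/40$.
With the required probability we then have $\Xi(D\hP)\le(1+\varepsilon/10)\sqrt m$, and \eqref{period} is at most $B:=(1+\varepsilon/10)^3\tauB$.

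Apply Lemma~\ref{l:round} on $[0,\tau_*]$ with $\delta=2\pi\tau_*/\tau_0=20\pi c_0\varepsilon^2$.
We fix $c_0$ so small that $216\,\delta\le(\varepsilon/10)^2$, which also gives $\tau_*\le\tau_0$.
By the triangle inequality, all initial states satisfy
\[
\int_0^{\tau_*}dt\,\bigl(\|\hP\ph(t)\|-\sqrt p\,\bigr)^2\le(1+\varepsilon/10)^5\tauB\le(1+\varepsilon)\tauB .
\]
Applying this to the initial states $\ph(j\tau_*)$ with $j=0,1,\ldots$ proves \eqref{main}.
\qedm

\pf{Proof of Theorem~\ref{t:conv}, assuming Propositions~\ref{p:up} and \ref{p:low}}
Fix $M\ge51$.
Use \eqref{round} with $\tau_0=M\tau$ and $E_0=\inf I_0$, and put $\mu=D\tauB/\tau_0$.
By \eqref{seq} we have $\mu\gg\omega D\gg(\log D)^{34}$.
All multiplicities are at most $(1+o(1))\mu$, so Proposition~\ref{p:up} shows that \eqref{period} is at most $2\tauB$ with probability tending to one.
Lemma~\ref{l:round} with $\delta=2\pi/M$ then gives, for all initial states,
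\begin{equation}
\int_0^\tau dt\,\bigl(\|\hP\ph(t)\|-\|\hP\ph'(t)\|\bigr)^2\le C\tauB/M .
\label{roundM}
\end{equation}

Since $|I_0|\tau_0/h\to\infty$, the bound \eqref{doslow} shows that Proposition~\ref{p:low} applies with $m=\lfloor(1-\zeta)\mu-\omega D\rfloor=(1+o(1))\mu$.
Extend $u$ to $[0,M]$ so that $\int_0^Mds\,u(s)^2=1$, and let $W(\theta)=\sqrt M\,u(M\theta/2\pi)$.
Note that $mM/D=(1+o(1))\tauB/\tau$ and $\tau_0m/D=(1+o(1))\tauB$.
Thus \eqref{low} yields \eqref{conv} with $\ph'(t)$ in place of $\ph(t)$.
Combining this with \eqref{roundM} and letting $M\to\infty$ finishes the proof.
\qedm

\pf{Proof of Corollary~\ref{c:av}}
For each fixed $\varepsilon$, Theorem~\ref{t:main} eventually applies, and $\tau\le\tau_*$.
With the triangle inequality, this gives the upper bounds on the integral and on $\lambda_{\max}$, and the lower bound on $\lambda_{\min}$.
Theorem~\ref{t:conv} with $u=1$ matches the first two.
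For the third, pass to a subsequence along which $\min\{1,\sqrt{p/q}\}$ converges to some $u_0$, and take $u=-u_0$.
\qedm

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Main proposition and its proof}
\label{s:up}

We call a complex random vector or matrix {\em standard Gaussian} if the real and imaginary parts of its entries are independent centered Gaussians of variance $1/2$.
The standard facts (G1)--(G4) used below are stated in Appendix~\ref{a:facts}.

\subsection{Proof of Proposition~\ref{p:up}}

The core of the argument is the following Gaussian estimate.

\begin{proposition}
\label{p:gauss}
Let $K$ be as in Proposition~\ref{p:up}, and let $G$ be a standard Gaussian $d\times D$ matrix with $d\le D$.
Then $\prob[\Xi(G^*G)\ge M_0]\le1/2$, where
\[
M_0:=\sqrt m+C\bigl\{m^{8/17}\log D+(\log D)^{3/2}\bigr\}.
\]
\end{proposition}

\pf{Proof of Proposition~\ref{p:up}, assuming Proposition~\ref{p:gauss}}
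We compare the Haar and Gaussian models through Jensen's inequality, a device for which we refer to \cite{Tropp}.
Realize $\hP$ as the projection onto the range of $G^*$.
By unitary invariance, $\Av[G^*G\,|\,\hP]$ is a constant multiple of $\hP$.
Taking traces shows that it equals $D\hP$.

The function $f\mapsto(\sqrt f-\sqrt d)^2$ is convex, and hence so is $A\mapsto\Xi(A)^2$.
The map $G\mapsto\Xi(G^*G)$ is 1-Lipschitz, so (G1) gives $\prob[\Xi(G^*G)\ge M_0+s]\le e^{-s^2}$ for $s\ge0$.
With $a=M_0+r$ we obtain
\begin{align*}
\Av\bigl(\Xi(D\hP)^2-a^2\bigr)_+&\le\Av\bigl(\Xi(G^*G)^2-a^2\bigr)_+\\
&\le\int_r^\infty ds\,2(M_0+s)\,e^{-s^2}\le(2M_0+1)\,e^{-r^2}.
\end{align*}
Since $(a+1)^2-a^2\ge2M_0+1$, Markov's inequality gives $\prob[\Xi(D\hP)\ge a+1]\le e^{-r^2}$.
The extra 1 is absorbed into the constant.
\qedm

\subsection{Proof of Proposition~\ref{p:gauss}}

We may take $m$ to be the largest multiplicity, so that it is an integer and $m\le D$.
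The index $b$ runs over the distinct eigenvalues of $K$, of which there are at most $D$.
Let $\bbS$ be the unit sphere of $\bbC^m$.

\subsubsection{Replacing an eigenspace by a single vector}

The next lemma says that a Gaussian ellipsoid is hardly more likely to meet a given set than a ball of radius about $\sqrt m$ with a Gaussian center.

\begin{lemma}
\label{l:hit}
Let the $d\times m$ matrix $G_0$ and the vector $z\in\bbC^d$ be standard Gaussian, and put
\[
R:=\sqrt m+Cm^{8/17}\log D+2\sqrt{\log(4D)} .
\]
For every closed set $\mathcal A\subset\bbC^d$,
\begin{equation}
\prob[G_0\bbS\cap\mathcal A\ne\emptyset]\le\prob[\operatorname{dist}(z,\mathcal A)\le R]+\frac1{4D}.
\end{equation}
\end{lemma}

\pf{Proof}
We may assume $\mathcal A\ne\emptyset$.
Let $\chi=\operatorname{dist}(\cdot,\mathcal A)$ and $s=\sqrt{\log(4D)}$.
Lemma~\ref{l:gordon}, applied to $-\chi$, gives
\[
\Av\min_{x\in\bbS}\chi(G_0x)\ge\Av\chi(z)-(R-2s).
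\]
Both $\min_x\chi(G_0x)$ and $\chi(z)$ are 1-Lipschitz functions of the Gaussian entries.
If $\Av\chi(z)\ge R-s$, then (G1) shows that $\min_x\chi(G_0x)=0$ has probability at most $e^{-s^2}=1/(4D)$.
Otherwise (G1) gives $\prob[\chi(z)\le R]\ge1-1/(4D)$.
The claim follows in both cases.
\qedm

\subsubsection{One vector for each eigenvalue}

For $v=(v_b)$ with $v_b\in\bbC^d$, and for $r=(r_b)$ with $r_b\ge0$, set
\begin{equation}
F_r(\theta):=\sum_br_b\,e^{-ib\theta}v_b,\qquad
\Psi(r):=\Lt{\|F_r(\theta)\|-\sqrt d\,\|r\|},
\end{equation}
and let $\Psi^*(v):=\max_{\|r\|=1}\Psi(r)$.
Parseval's identity gives
\begin{equation}
|\Psi^*(v)-\Psi^*(v')|\le\max_b\|v_b-v_b'\| .
\label{pars}
\end{equation}

\begin{lemma}
\label{l:one}
If the $v_b$ are independent standard Gaussian vectors, then $\prob[\Psi^*(v)\ge L]\le1/4$, where $L:=C(\log D)^{3/2}$.
\end{lemma}

\pf{Proof}
Let $a$ and $c$ be fixed nonnegative vectors with disjoint supports, and put
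\[
Y(a,c):=\Lt{\|F_a+F_c\|-\bigl(\|F_a\|^2+d\|c\|^2\bigr)^{1/2}}.
\]
Since $y\mapsto(y^2+d\|c\|^2)^{1/2}$ is 1-Lipschitz,
\begin{equation}
\Psi(a+c)\le\Psi(a)+Y(a,c).
\label{step}
\end{equation}

Suppose $c\ne0$, and condition on the $v_b$ with $b$ in the support of $a$.
For each $\theta$, the vector $F_c(\theta)$ is $\|c\|$ times a standard Gaussian vector.
So $X=\|F_a+F_c\|^2$ has mean $\bar X=\|F_a\|^2+d\|c\|^2$ and variance $2\|c\|^2\|F_a\|^2+d\|c\|^4\le2\|c\|^2\bar X$.
As $(\sqrt X-\sqrt{\bar X})^2\le(X-\bar X)^2/\bar X$, the conditional mean of $Y(a,c)$ is at most $\sqrt2\,\|c\|$.
By Parseval's identity, $Y(a,c)$ is $\|c\|_\infty$-Lipschitz in the remaining vectors.
Thus (G1) gives
\begin{equation}
\prob\bigl[Y(a,c)>\sqrt2\,\|c\|+s\|c\|_\infty\bigr]\le e^{-s^2},
\label{Ytail}
\end{equation}
and this is trivially true for $c=0$.

Call $r$ a grid vector if its entries are multiples of $D^{-2}$ in $[0,1]$.
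For $j\ge0$, the number of grid vectors with at most $2^j$ nonzero entries is at most $\{D(D^2+1)\}^{2^j}\le D^{4\cdot2^j}$.
Apply \eqref{Ytail} with $s^2=12\cdot2^j\log D$ to all pairs of such vectors with disjoint supports, for every $j$.
The total failure probability is at most $\sum_{j\ge0}D^{-4\cdot2^j}<1/8$.

Suppose that none of these bounds fails, and let $r$ be a grid vector with $\|r\|\le1$.
Order its entries by decreasing size.
At step $j$, let $a$ consist of the entries of rank less than $2^j$, and $c$ of those with rank in $[2^j,2^{j+1})$.
Then $\|c\|_\infty\le2^{-j/2}$, and so $Y(a,c)\le\sqrt2+\sqrt{12\log D}$.
There are at most $1+\log_2D$ steps, and \eqref{step} gives $\Psi(r)\le C(\log D)^{3/2}$.

Finally, $\sum_b\|v_b\|^2\le8D^2$ with probability at least $7/8$.
On this event, rounding a unit vector $r$ down to the grid changes $\Psi(r)$ by at most $(\max_b\|v_b\|+\sqrt d)\,D^{-3/2}\le4$.
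\qedm

\subsubsection{Putting the eigenspaces together}

\noindent{\em Proof of Proposition~\ref{p:gauss}:}
The restrictions $G_b$ of $G$ to the eigenspaces of $K$ are independent and standard Gaussian.
By adding independent columns, we regard each of them as a $d\times m$ matrix.
A unit vector $x$ has components $r_bx_b$ with $x_b\in\bbS$, $r_b\ge0$, and $\|r\|=1$, and then
\[
Ge^{-iK\theta}x=\sum_br_b\,e^{-ib\theta}\,G_bx_b .
\]
Hence $\Xi(G^*G)\ge R+L$ implies that the product $\prod_b(G_b\bbS)$ meets the closed set $\mathcal C=\{v:\Psi^*(v)\ge R+L\}$.

Let $\mathcal B_b$ be the closed ball of radius $R$ around $z_b$, where the $z_b$ are new independent standard Gaussian vectors.
We replace the factors $G_b\bbS$ by $\mathcal B_b$ one at a time.
Given all the other factors, the product meets $\mathcal C$ exactly when the $b$-th factor meets a certain subset of $\bbC^d$.
This subset is closed because the other factors are compact.
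By Lemma~\ref{l:hit}, each replacement lowers the probability of meeting $\mathcal C$ by at most $1/(4D)$.
Therefore
\[
\prob[\Xi(G^*G)\ge R+L]\le\prob\Bigl[\mathcal C\cap\prod_b\mathcal B_b\ne\emptyset\Bigr]+\frac14
\le\prob[\Psi^*(z)\ge L]+\frac14\le\frac12 ,
\]
where we used \eqref{pars} and Lemma~\ref{l:one}.
\qedm

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Construction of initial states and the proof of Proposition~\ref{p:low}}
\label{s:low}

By approximation in $L^2$, we may assume that $W(\theta)=\sum_{|k|\le k_0}w_ke^{-ik\theta}$ with $\sum_k|w_k|^2=1$.
Fix $N>2k_0$.
Choose an $m$-dimensional subspace in each of the eigenspaces $b=1,\ldots,N$.
We look for $x$ in their direct sum, which has dimension $n=Nm$.
The hypothesis on multiplicities forces $m/D\to0$, and so $n/D\to0$.
In this section $O(\cdot)$ and $o(\cdot)$ are meant in probability, with $N$ fixed.

\subsection{Reduction to a Gaussian matrix}

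Let $Z$ be a standard Gaussian $D\times n$ matrix, let $G$ consist of its first $d$ rows, and put $S=Z^*Z/D$.
Since $Z(DS)^{-1/2}$ is a Haar isometry, the compression of $D\hP$ to our subspace has the same law as $A=S^{-1/2}G^*GS^{-1/2}$.
We have
\[
A-d=S^{-1/2}\bigl\{(G^*G-d)-d\,(S-1)\bigr\}S^{-1/2}.
\]
By (G2), $\|G^*G-d\|=O(\sqrt{nd}+n)$ and $\|S-1\|=O(\sqrt{n/D})$.
Since $d\sqrt{n/D}=\sqrt p\,\sqrt{nd}$ and $p\to0$, it follows that $\|A-G^*G\|=o(\sqrt{nd}+n)$.
This implies
\begin{equation}
\max_{\|x\|=1}\bigl|\ip{x,Ax}^{1/2}-\|Gx\|\bigr|=o(\sqrt m).
\label{corner}
\end{equation}
Indeed, if $d/n$ exceeds a large absolute constant, (G2) gives $G^*G\ge d/2$ with probability tending to one, and we use $|\sqrt a-\sqrt b|\le|a-b|/\sqrt b$.
Otherwise we use $|\sqrt a-\sqrt b|\le\sqrt{|a-b|}$.

Write $G=(G_1,\ldots,G_N)$, $x=(x_1,\ldots,x_N)$, and $F(\theta)=\sum_be^{-ib\theta}G_bx_b$.
Since $N$ is arbitrary, by \eqref{corner} it suffices to find a unit vector $x$ with
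\begin{equation}
\Lt{\|F(\theta)\|-\bigl|\sqrt d+\sqrt m\,W(\theta)\bigr|}\le C\sqrt{\frac{(k_0+1)\,m}{N}}+o(\sqrt m).
\label{goal}
\end{equation}
Passing to subsequences, we treat two cases.

\subsection{The case $d\le\sqrt m$}

Fix a unit vector $e\in\bbC^d$ and put $\hat x_b=G_b^*e/\|G_b^*e\|$.
The component of $G_b\hat x_b$ along $e$ is $\sqrt m+O(1)$.
The remaining component is standard Gaussian in $d-1$ dimensions, so its norm is $O(\sqrt d)$.
Take $x_b=w_k\hat x_b$ for $b=k+k_0+1$ with $|k|\le k_0$, and $x_b=0$ otherwise.
Then $\|F(\theta)\|=\sqrt m\,|W(\theta)|+O(\sqrt d)$ uniformly in $\theta$.
This gives \eqref{goal} because $\sqrt d=o(\sqrt m)$.

\subsection{The case $d>\sqrt m$}

Now $d\to\infty$.
We use a block version of the bidiagonalization of a Gaussian matrix \cite{Silverstein}.
We construct orthonormal vectors $e^{(\ell)}_j\in\bbC^d$ with $0\le\ell\le N$ and $1\le j\le N$, and for each $b$ orthonormal vectors $x_b^{(1)},\ldots,x_b^{(N)}\in\bbC^m$, such that
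\begin{equation}
G_bx_b^{(\ell)}=\sqrt d\,e_b^{(\ell)}+\sqrt m\,y_b^{(\ell-1)}+O(1),
\qquad y_b^{(\ell)}:=\sum_kw_k\,e^{(\ell)}_{b-k}.
\label{bidiag}
\end{equation}
The index $b-k$ is taken modulo $N$, so $y_b^{(\ell)}$ is a unit vector.

Let $\mathcal E_\ell$ be the span of $e^{(\ell)}_1,\ldots,e^{(\ell)}_N$, and choose the $e_j^{(0)}$ deterministically.
Before step $\ell\ge1$, we have revealed the rows of each $G_b$ in $\mathcal E_0,\ldots,\mathcal E_{\ell-2}$, and the vectors $G_bx_b^{(1)},\ldots,G_bx_b^{(\ell-1)}$.
These data determine all the vectors constructed so far, including the $e_j^{(\ell-1)}$.
Let $\mathcal X_b$ be the orthogonal complement of $x_b^{(1)},\ldots,x_b^{(\ell-1)}$.
Each direction to be revealed is determined by the earlier data.
Hence, conditionally, the parts of the $G_b$ mapping $\mathcal X_b$ to $(\mathcal E_0\oplus\cdots\oplus\mathcal E_{\ell-2})^\perp$ are independent and standard Gaussian.

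In step $\ell$ we first reveal the rows in $\mathcal E_{\ell-1}$, and define $x_b^{(\ell)}$ as the normalized projection of $G_b^*y_b^{(\ell-1)}$ onto $\mathcal X_b$.
We then reveal $G_bx_b^{(\ell)}$, which has three parts.

(i) Its component along $y_b^{(\ell-1)}$ is the norm of a standard Gaussian vector in $m-\ell+1$ dimensions, which is $\sqrt m+O(1)$.
The rest of its part in $\mathcal E_{\ell-1}$ is standard Gaussian in $N-1$ dimensions, and so is $O(1)$.

(ii) Given the data before step $\ell$, the vector $x_b^{(\ell)}$ is uniform on the unit sphere of $\mathcal X_b$.
On $\mathcal X_b$, each previously revealed row is the restriction of a standard Gaussian vector of dimension at most $m$.
So the part in $\mathcal E_0\oplus\cdots\oplus\mathcal E_{\ell-2}$ has mean square norm at most $N^2m/(m-\ell+1)$, and is $O(1)$.

(iii) The parts orthogonal to $\mathcal E_0\oplus\cdots\oplus\mathcal E_{\ell-1}$, for $b=1,\ldots,N$, are independent standard Gaussian vectors in $d-\ell N$ dimensions.
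Let the $e_b^{(\ell)}$ be their Gram--Schmidt orthonormalization.
The $b$-th part is then $\sqrt d\,e_b^{(\ell)}+O(1)$.

This completes the step and proves \eqref{bidiag}.

Now set $x_b=N^{-1}\sum_{\ell=1}^Nx_b^{(\ell)}$, so that $\|x\|=1$.
We insert \eqref{bidiag} into $F$ and replace $y_b^{(\ell-1)}$ by $y_b^{(\ell)}$.
The difference telescopes in $\ell$ and has $L^2$ norm $\sqrt{2m/N}$.
Next, the coefficient of $e_j^{(\ell)}$ in $\sum_be^{-ib\theta}y_b^{(\ell)}$ equals $e^{-ij\theta}W(\theta)$ when $k_0<j\le N-k_0$.
For the other $2k_0$ values of $j$, it differs from this function by at most 2 in $L^2$.
Therefore
\[
\Lt{F(\theta)-\bigl(\sqrt d+\sqrt m\,W(\theta)\bigr)\,\xi(\theta)}\le\sqrt{\frac{2m}N}+\sqrt{\frac{8k_0m}N}+O(1),
\]
where $\xi(\theta)=N^{-1}\sum_{\ell,j=1}^Ne^{-ij\theta}e_j^{(\ell)}$.
Since $\xi(\theta)$ is a unit vector for every $\theta$, we obtain \eqref{goal}.
Proposition~\ref{p:low} is proved.
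\qedm

\appendix
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{A comparison inequality for complex Gaussian matrices}
\label{a:gordon}

\begin{lemma}
\label{l:gordon}
Let the $d\times m$ matrix $G$ and the vector $z\in\bbC^d$ be standard Gaussian, and let $\chi:\bbC^d\to\mathbb R$ be 1-Lipschitz.
Then
\begin{equation}
\Av\max_{x\in\bbS}\chi(Gx)\le\Av\chi(z)+\sqrt m+Cm^{8/17}\log(d+m).
\end{equation}
\end{lemma}

We use the interpolation behind Gordon's inequality \cite{Gordon}.
The only bad term involves the imaginary part of an overlap.
We show that it is small by identities of Ghirlanda--Guerra type \cite{GG,Pbook}.
The idea that such identities force overlap matrices to be symmetric is due to Panchenko \cite{Pvec}.

\pf{Proof}
In this proof we rescale so that all real and imaginary parts have variance one.
The term $\sqrt m$ in the claim then becomes $\sqrt{2m}$.
By mollification, we may assume that $\chi$ is smooth with bounded second derivatives.

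Let $g\in\bbC^m$ and the $m\times m$ matrix $\Gamma_1$ be Gaussian with the same normalization.
Let $\Gamma_2$ be a real $2m\times2m$ matrix with $N(0,1)$ entries.
All entries of $G,z,g,\Gamma_1,\Gamma_2$ are independent.
Put $Y_1(x)=\re\ip{x,\Gamma_1x}$, and let $Y_2(x)$ be the quadratic form of $\Gamma_2$ in the real coordinates of $x$.
These fields have covariances
\[
c^{(1)}(x,x')=|\ip{x,x'}|^2,\qquad c^{(2)}(x,x')=(\re\ip{x,x'})^2 .
\]
Set $\beta=m^{9/17}$, so that $\sqrt m\le\beta\le m$, and write $\beta_s=\beta\sqrt{1-s}$.
For $s\in[0,1]$ and $a=(a_1,a_2)\in[0,3]^2$, define
\[
\mathcal V(x)=\beta\,\chi\bigl(\sqrt s\,Gx+\sqrt{1-s}\,z\bigr)+\beta_s\re\ip{g,x}+\sqrt m\,\{a_1Y_1(x)+a_2Y_2(x)\}.
\]
Let $\sigma$ be the uniform probability measure on $\bbS$, and put $\mathcal F=\log\int e^{\mathcal V}d\sigma$ and $f(s,a)=\Av\mathcal F$.
We write $\gb{\cdot}$ for the average over independent samples $x^1,x^2,\ldots$ from the Gibbs measure $e^{\mathcal V-\mathcal F}d\sigma$, and $\Var$ for the variance under this measure.
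Let $R_{ll'}=\ip{x^l,x^{l'}}$ and $I_{ll'}=\im R_{ll'}$.
In Steps 1--3 we take $0<s<1$ and $a\in[1,2]^2$.

\medskip\noindent{\em Step 1: the derivative.}
Let $y^l\in\bbC^d$ be the gradient of $\chi$ at $\sqrt s\,Gx^l+\sqrt{1-s}\,z$, and put $V_{12}=\ip{y^1,y^2}$, so that $|V_{12}|\le1$.
Let $\Delta\chi$ be the Laplacian of $\chi$ at the point with $l=1$.
Gaussian integration by parts gives
\begin{align}
\Av\gb{\re\ip{y^1,Gx^1}}&=\sqrt s\;\Av\gb{\Delta\chi+\beta\|y^1\|^2-\beta\re(V_{12}\overline{R_{12}})},\notag\\
\Av\gb{\re\ip{y^1,z}}&=\sqrt{1-s}\;\Av\gb{\Delta\chi+\beta\|y^1\|^2-\beta\re V_{12}},\notag\\
\Av\gb{\re\ip{g,x^1}}&=\beta_s\,\Av\gb{1-\re R_{12}}.
\label{ibpg}
\end{align}
The terms $\Delta\chi$ and $\|y^1\|^2$ cancel in $\partial_sf=\Av\gb{\partial_s\mathcal V}$, and we find
\begin{align}
\partial_sf&=-\frac{\beta^2}2\,\Av\gb{(1-\re R_{12})(1-\re V_{12})+I_{12}\im V_{12}}\notag\\
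&\le\frac{\beta^2}2\,\Av\gb{|I_{12}|}.
\label{deriv}
\end{align}

\medskip\noindent{\em Step 2: $I_{12}$ is close to a difference.}
Let $A_1=A(x^1)$ be the Gibbs average of $I_{12}$ over $x^2$, and put $A_l=A(x^l)$.
By antisymmetry $\gb{A_1}=0$, and
\[
I_{12}=A_1-A_2+J_{12},
\]
where $J_{12}$ has Gibbs mean zero in each variable.
Hence $\gb{I_{12}^2}=2\gb{A_1^2}+\gb{J_{12}^2}$ and $\gb{I_{12}I_{13}}=\gb{A_1^2}$.

Put $X(x)=\im\ip{g,x}$.
The expectation $f$ is unchanged when $g$ is replaced by $e^{i\vartheta}g$.
Differentiating twice at $\vartheta=0$ gives $\beta_s^2\,\Av\Var X=\beta_s\,\Av\gb{\re\ip{g,x^1}}$.
By \eqref{ibpg} and $\gb{R_{12}}=\|\gb{x^1}\|^2\ge0$, we get $\Av\Var X\le1$.
The covariance of $X(x)$ with $\re\ip{g,x'}$ is $-\im\ip{x,x'}$, so (G3) yields
\[
\Av\gb{X(x^1)A_1}=\Av\gb{X(x^1)I_{12}}=-\beta_s\,\Av\gb{I_{12}^2-2I_{12}I_{13}}=-\beta_s\,\Av\gb{J_{12}^2}.
\]
The left-hand side has modulus at most one, because $\gb{A_1}=0$ and $|A_1|\le1$.
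Thus $\Av\gb{J_{12}^2}\le1/\beta_s$.

Both $\gb{(A_1-A_2)^4}$ and $2\gb{(A_1-A_2)^2(A_1-A_3)^2}$ equal $2\gb{A_1^4}+6\gb{A_1^2}^2$.
As all the variables are bounded, we conclude that
\begin{equation}
\bigl|\Av\gb{I_{12}^4-2I_{12}^2I_{13}^2}\bigr|\le C\,\Av\gb{|J_{12}|}\le C\beta_s^{-1/2}.
\label{cocycle}
\end{equation}

\medskip\noindent{\em Step 3: $I_{12}$ is small.}
Let $\delta_k=\Av\gb{|Y_k-\Av\gb{Y_k}|}$ for $k=1,2$.
By (G3),
\begin{align*}
\Av\gb{Y_k}&=\sqrt m\,a_k\,\Av\gb{1-c^{(k)}_{12}},\\
\Av\gb{Y_k(x^1)I_{12}^2}&=\sqrt m\,a_k\,\Av\gb{I_{12}^2(1+c^{(k)}_{12}-2c^{(k)}_{13})},
\end{align*}
where $c^{(k)}_{ll'}=c^{(k)}(x^l,x^{l'})$.
Since $I_{12}^2\le1$ and $a_k\ge1$, it follows that
\[
\bigl|\Av\gb{I_{12}^2(c^{(k)}_{12}-2c^{(k)}_{13})}+\Av\gb{I_{12}^2}\,\Av\gb{c^{(k)}_{12}}\bigr|\le\delta_k/\sqrt m .
\]
We subtract the expressions for $k=1$ and $k=2$, and use $c^{(1)}_{ll'}-c^{(2)}_{ll'}=I_{ll'}^2$.
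Together with \eqref{cocycle}, this gives
\begin{equation}
\bigl(\Av\gb{I_{12}^2}\bigr)^2\le C\beta_s^{-1/2}+(\delta_1+\delta_2)/\sqrt m .
\label{Ismall}
\end{equation}

To bound $\delta_k$, let primes denote derivatives in $a_k$.
Then $\mathcal F'=\sqrt m\,\gb{Y_k}$ and $\mathcal F''=m\Var Y_k$, so
\[
\delta_k\le(\Av\Var Y_k)^{1/2}+\Av|\mathcal F'-f'|/\sqrt m .
\]
The formula for $\Av\gb{Y_k}$ holds for all $a_k\in[0,3]$ and shows that $0\le f'\le3m$ there.
Hence $\int_1^2da_k\,\Av\Var Y_k\le3$.
As a function of all the Gaussian variables, $\mathcal F$ has Lipschitz constant at most $(2\beta^2+18m)^{1/2}$, so $\Av|\mathcal F-f|\le C\beta$ by (G1).
Now (G4) with $\eta=\sqrt{\beta/m}\le1$ gives
\[
\int_1^2da_k\,\Av|\mathcal F'-f'|\le6\eta m+C\beta/\eta\le C\sqrt{\beta m}.
\]
Therefore $\int_1^2da_k\,\delta_k\le C\sqrt\beta$.
We integrate \eqref{Ismall}, and use Jensen's inequality and $\beta^{-1/2}\le\sqrt{\beta/m}$, to obtain
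\begin{equation}
\int_0^1ds\int_{[1,2]^2}da\ \Av\gb{|I_{12}|}\le C(\beta/m)^{1/8}.
\label{Iav}
\end{equation}

\medskip\noindent{\em Step 4: the endpoints.}
By (G2) we have $\Av\max_{\bbS}|Y_k|\le C\sqrt m$ and $\Av\|G\|\le C\sqrt{d+m}$.
Since $\Av\|g\|\le\sqrt{2m}$,
\[
f(0,a)\le\beta\,\Av\chi(z)+\beta\sqrt{2m}+Cm .
\]
At $s=1$ we restrict the integral to the points within distance $\rho=(d+m)^{-1/2}$ of a maximizer of $\chi(Gx)$.
They have $\sigma$-measure at least $(\rho/3)^{2m}$, so
\[
f(1,a)\ge\beta\,\Av\max_{x\in\bbS}\chi(Gx)-C\beta-Cm\log(d+m).
\]
Combining these bounds with \eqref{deriv} and \eqref{Iav} gives
\[
\Av\max_{x\in\bbS}\chi(Gx)-\Av\chi(z)-\sqrt{2m}\le C\Bigl\{1+\frac m\beta\log(d+m)+\beta\Bigl(\frac\beta m\Bigr)^{1/8}\Bigr\}.
\]
Both $m/\beta$ and $\beta(\beta/m)^{1/8}$ equal $m^{8/17}$.
\qedm

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{On the density of states}
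\label{a:dos}

Conditions (2.5)--(2.7) of \cite{GHT} provide a function $\rho(E)\le\tb D$ such that
\[
\Bigl|\sum_\alpha f(E_\alpha)-\int dE\,\rho(E)f(E)\Bigr|\le D\eta\sup|f'|,\qquad\eta=D^{-\kappa}/\tb,
\]
for all differentiable $f$.
By approximation this extends to Lipschitz $f$.
Let $f$ equal one on $I$ and decrease linearly to zero over a distance $s$ on each side.
Then $\calN(I)/D\le\tb(|I|+s)+\eta/s$.
The choice $s=\sqrt{\eta/\tb}$ gives \eqref{dos} with $\omega=2D^{-\kappa/2}$.

In Appendix~B of \cite{GHT}, the function $\rho$ is built by spreading each level over an interval of radius $\eta$.
For that choice, $\calN(I)$ is at most the integral of $\rho$ over the $\eta$-neighborhood of $I$.
So $\rho\le\tb D$ gives \eqref{dos} with $\omega=2D^{-\kappa}$.
In both cases \eqref{omega} holds for large $D$, because $\kappa<1$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Some standard facts}
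\label{a:facts}

\noindent{\bf(G1)} {\em Gaussian concentration} \cite{Ledoux}.
Let $X$ be a 1-Lipschitz real function of a standard complex Gaussian vector, and let $\bar X$ be its mean or a median.
For $s\ge0$, each of $\prob[X\ge\bar X+s]$ and $\prob[X\le\bar X-s]$ is at most $e^{-s^2}$.

\medskip\noindent{\bf(G2)} {\em Norms} \cite[Chapter~4]{Vershynin}.
A standard Gaussian $d\times n$ matrix, real or complex, satisfies $\Av\|G\|\le C\sqrt{d+n}$.
Moreover $\|G^*G-d\|\le C(\sqrt{nd}+n)$ with probability at least $1-2e^{-n}$.
The complex case follows from the real case for $d\times2n$ matrices.

\medskip\noindent{\bf(G3)} {\em Integration by parts} \cite[Chapter~1]{Pbook}.
Let $X$ and $Y$ be continuous, centered, jointly Gaussian fields on $\bbS$, and put $c(x,x')=\Av X(x)Y(x')$.
Let the Gibbs measure be proportional to $e^Yd\nu$, where the finite measure $\nu$ is independent of $(X,Y)$.
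For a bounded nonrandom function $\Phi$ of $x^1,\ldots,x^n$,
\[
\Av\gb{X(x^1)\,\Phi}=\sum_{l=1}^n\Av\gb{\Phi\,c(x^1,x^l)}-n\,\Av\gb{\Phi\,c(x^1,x^{n+1})}.
\]

\medskip\noindent{\bf(G4)} {\em Derivatives of convex functions.}
If $F$ and $f$ are convex and differentiable, then for $\eta>0$
\[
|F'(a)-f'(a)|\le f'(a+\eta)-f'(a-\eta)+\frac1\eta\sum_{j=-1}^1|F(a+j\eta)-f(a+j\eta)| .
\]
This follows by placing $F'(a)$ between its left and right difference quotients.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\begin{thebibliography}{99}

\bibitem{vN}
J. von Neumann, {\em Beweis des Ergodensatzes und des $H$-Theorems in der neuen Mechanik}, Z. Phys. {\bf 57}, 30 (1929).

\bibitem{GLMTZ}
S. Goldstein, J. L. Lebowitz, C. Mastrodonato, R. Tumulka, and N. Zangh\`\i, {\em Normal typicality and von Neumann's quantum ergodic theorem}, Proc. R. Soc. A {\bf 466}, 3203 (2010).

\bibitem{GHT}
S. Goldstein, T. Hara, and H. Tasaki, {\em The approach to equilibrium in a macroscopic quantum system for a typical nonequilibrium subspace}, arXiv:1402.3380.

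\bibitem{GHT2}
S. Goldstein, T. Hara, and H. Tasaki, {\em Extremely quick thermalization in a macroscopic quantum system for a typical nonequilibrium subspace}, New J. Phys. {\bf 17}, 045002 (2015).

\bibitem{BBvH}
A. S. Bandeira, M. T. Boedihardjo, and R. van Handel, {\em Matrix concentration inequalities and free probability}, Invent. Math. {\bf 234}, 419 (2023).

\bibitem{Gordon}
Y. Gordon, {\em Some inequalities for Gaussian processes and applications}, Israel J. Math. {\bf 50}, 265 (1985).

\bibitem{MZ}
A. Montanari and K. Zhou, {\em Overparametrized linear dimensionality reductions: From projection pursuit to two-layer neural networks}, arXiv:2206.06526.

\bibitem{ABGVH}
D. Akhtiamov, D. Bosch, R. Ghane, K. N. Varma, and B. Hassibi, {\em A novel Gaussian min-max theorem and its applications}, arXiv:2402.07356.

\bibitem{MatrixGordon}
{\em A matrix Gordon inequality for non-convex min-max problems via nested Gibbs measures}, preprint, arXiv:2612.20278.

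\bibitem{Mal}
A. S. L. Malabarba, L. P. Garc\'\i a-Pintos, N. Linden, T. C. Farrelly, and A. J. Short, {\em Quantum systems equilibrate rapidly for most observables}, arXiv:1402.1093.

\bibitem{Reimann}
P. Reimann, {\em Typical fast thermalization processes in closed many-body systems}, Nat. Commun. {\bf 7}, 10821 (2016).

\bibitem{IT}
C. Igelspacher and R. Tumulka, {\em On the increase of Boltzmann entropy in closed macroscopic quantum systems}, arXiv:2610.18553.

\bibitem{SF}
A. J. Short and T. C. Farrelly, {\em Quantum equilibration in finite time}, New J. Phys. {\bf 14}, 013063 (2012).

\bibitem{TTV}
S. Teufel, R. Tumulka, and C. Vogel, {\em Time evolution of typical pure states from a macroscopic Hilbert subspace}, arXiv:2210.10018.

\bibitem{Vikram}
A. Vikram, {\em Aperiodicity is sufficient for macroscopic thermalization}, arXiv:2608.13462.

\bibitem{Tropp}
J. A. Tropp, {\em A comparison principle for functions of a uniformly random subspace}, Probab. Theory Relat. Fields {\bf 153}, 759 (2012).

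\bibitem{Silverstein}
J. W. Silverstein, {\em The smallest eigenvalue of a large dimensional Wishart matrix}, Ann. Probab. {\bf 13}, 1364 (1985).

\bibitem{GG}
S. Ghirlanda and F. Guerra, {\em General properties of overlap probability distributions in disordered spin systems. Towards Parisi ultrametricity}, J. Phys. A {\bf 31}, 9149 (1998).

\bibitem{Pbook}
D. Panchenko, {\em The Sherrington--Kirkpatrick Model} (Springer, 2013).

\bibitem{Pvec}
D. Panchenko, {\em Free energy in the mixed $p$-spin models with vector spins}, Ann. Probab. {\bf 46}, 865 (2018).

\bibitem{Ledoux}
M. Ledoux, {\em The Concentration of Measure Phenomenon} (American Mathematical Society, 2001).

\bibitem{Vershynin}
R. Vershynin, {\em High-Dimensional Probability} (Cambridge University Press, 2018).

\end{thebibliography}

\end{document}
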